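# What Can a Total ωPAP Functional Compute?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lew, Huot and Mansinghka showed that higher-order programs with piecewise-analytic primitives denote ωPAP functions. We ask what other higher-order functions their definition admits. For total functionals of every simple type, with arrows read as total function spaces, we prove three structure theorems. Each functional is determined by its values on finite tables, restricts to every set of reals closed under countably many suitable PAP operations, and is measurable along Borel families of arguments. At second order, it follows that a total functional inspects countably many adaptively chosen points and returns the value of one of countably many straight-line programs. Its choice among these programs can be far more complex than any recursive program. On an explicit Cantor family of entire functions, programs with first-order primitives decide only $\mathbf\Delta^0_2$ properties, total functionals decide exactly the Borel properties, and partial functionals decide all properties. As an application, every total second-order primitive has a derivative rule satisfying the standard logical relation for automatic differentiation, and some total third-order primitive has none.

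## 1 Introduction

The ωPAP semantics of Lew et al. (2021), developed further by Huot et al. (2023), explains the behavior of automatic differentiation (AD) on programs with branching, recursion and higher-order functions. At first order its maps have a concrete description: they are analytic on each of countably many analytic pieces. At higher order the definition is indirect. A functional is admitted if it is Scott-continuous and sends well-behaved finite-dimensional families to well-behaved families. This suffices to interpret programs, but it does not tell us what an admissible higher-order primitive can do.

We study this problem for total functionals, and answer the following questions.

- **Can a total functional return a number that no finite calculation with its argument produces?** At second order it cannot. For each functional there is a fixed countable list of straight-line programs, one of which always gives its value (Corollary 6). This follows from a theorem at all total types (Theorem 5).
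- **Is every total second-order functional then a program?** No. There is a family of entire functions $g_\alpha$, $\alpha\in2^{\mathbb N}$, from which a total functional can decide any prescribed Borel property of $\alpha$. Programs with first-order primitives cannot get beyond $\mathbf\Delta^0_2$ (Theorem 8).
- **Is there any limit to these decisions?** For total functionals, Borel is the exact limit. They are automatically measurable on Borel families, at every total type (Theorem 7). Partial functionals need not be.

Our starting point is the program of Lew et al. that diverges on the Cantor set. They use it to rule out a naive definition of partial PAP functions. In Section 2 we use the same phenomenon to extract a weak continuity principle. Section 3 derives the structure theorems from it, and Section 4 gives applications.

**Related work.** Lee et al. (2020) introduced PAP functions and intensional derivatives. Lew et al. (2021) and Huot et al. (2023) prove that programs denote ωPAP maps and that AD is correct when the primitives come with correct rules. We know of no earlier description of the higher-order maps that are not programs. Table 1 summarizes the comparison we obtain. O-minimality, one of our tools, was applied to AD by Bolte and Pauwels (2020).

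The closest results belong to higher-type computability. Theorem 4 is an analogue of the density theorem of Kleene (1959) and Kreisel (1959), and our finite tables are a standard construction in that subject. Normann (2009) uses such tables to prove density theorems over suitable separable metric spaces. Those proofs approximate an argument by a sequence of tables, which is impossible here (Section 2.2). Using an undecidable set to force continuity goes back to Myhill and Shepherdson (1955) and Kreisel et al. (1959). Deriving dependence on countably many coordinates from sequential continuity recalls Mazur (1952), whose theorem concerns full Cartesian products and all pointwise convergent sequences. In quasi-Borel spaces (Heunen et al., 2017), measurability is part of the definition of a map, whereas here it is a theorem.

| Functionals on real functions | Properties of $\alpha$ decided from $g_\alpha$ |
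|---|---|
| Recursive programs with first-order PAP primitives | only sets that are both $F_\sigma$ and $G_\delta$ |
| Total ωPAP functionals | exactly the Borel sets |
| Partial ωPAP functionals | all sets |

*Table 1: The three classes of Theorem 8.*

## 2 Background: PAP functions and their functionals

### 2.1 Total and Partial Functionals

An *analytic set*, in the sense of Lee et al., is cut out of an open subset of $\mathbb R^n$ by finitely many analytic inequalities. A *c-analytic set* is a countable union of these. A function is *PAP* if its domain has a countable partition into analytic sets, on each of which it is the restriction of an analytic function.

Call a set or function *tame* if it is definable with parameters in the o-minimal structure $\mathbb R_{\rm an}$. We use the following standard facts (van den Dries and Miller, 1996; van den Dries, 1998).

- Tameness is preserved by first-order definitions, and a function analytic near a compact box is tame on that box.
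- A tame subset of $\mathbb R$ is a finite union of points and intervals. The finite members of a tame family of sets have bounded size.
- The domain of a tame function splits into finitely many analytic cells on which the function is analytic.
- O-minimal expansions of the real field have definable choice.

**Lemma 1.** *A set is c-analytic iff it is a countable union of tame sets. A function is PAP iff its graph is c-analytic.*

The routine proof is in Appendix A.1. It follows that c-analytic sets are σ-compact and closed under projections, finite intersections and PAP preimages. An uncountable c-analytic subset of $\mathbb R$ contains an interval.

**Total types.** Consider types $\tau::=\mathbb R\mid\tau\times\tau\mid\tau\Rightarrow\tau$, interpreted as spaces $T_\tau$ in the cartesian closed category of total ωPAP maps. Each space has *plots*, which are certain maps into it from c-analytic sets. The plots in $T_{\mathbb R}=\mathbb R$ are the PAP functions, and plots in products are defined componentwise. The space $T_{\sigma\Rightarrow\tau}$ consists of the maps that send plots to plots. A map $U\to T_{\sigma\Rightarrow\tau}$ is a plot iff its uncurrying $U\times T_\sigma\to T_\tau$ preserves plots.

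All these spaces are discretely ordered, so "ωPAP" here just means "plot-preserving". Such maps are closed under λ-definition and under countable case distinction on an ωPAP map to $\mathbb N$. A *total functional* is an element of some $T_{\sigma\Rightarrow\mathbb R}$. By currying, we assume in inductions that every arrow has codomain $\mathbb R$.

**Partial functionals.** Let $\mathcal P$ be the space of partial PAP functions on $\mathbb R$, with c-analytic domains, ordered by inclusion. It interprets the type $\mathbb R\to\mathbb R$ of Lew et al. A family $(f_u)_{u\in U}$ is a plot in $\mathcal P$ iff $(u,x)\mapsto f_u(x)$ has c-analytic graph. A *partial functional* is a map $\mathcal P\to\mathbb R_\bot$ that is monotone, preserves suprema of ω-chains, and sends plots to partial PAP functions. If it is defined on all total arguments, it restricts to a total functional.

### 2.2 Challenges: Many Inputs and Few Convergent Sequences

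Let $C\subset[0,1]$ be the middle-thirds Cantor set. Put $\nu(s)=n$ if $s$ is removed at stage $n\ge1$ of its construction, and $\nu(s)=\infty$ for $s\in C$.

**Definition.** For plots $x_n,x_\infty:U\to T_\tau$, write $x_n\to x_\infty$ if $(u,s)\mapsto x_{\nu(s)}(u)$ is a plot on $U\times[0,1]$. Elements are treated as plots on a point.

Every ωPAP map preserves convergence, and convergence in products is componentwise. Call $W_1\supseteq W_2\supseteq\cdots$ *vanishing* if each $W_n\subseteq\mathbb R$ is a finite union of intervals and $\bigcap_nW_n=\emptyset$.

**Lemma 2.**

*(a) For real-valued plots, $x_n\to x_\infty$ iff there is a PAP modulus $N:U\to\mathbb N$ with $x_n(u)=x_\infty(u)$ for all $n\ge N(u)$.*

*(b) Let $f_n,f_\infty$ be plots in $T_{\sigma\Rightarrow\mathbb R}$. Suppose that for every plot $y$ in $T_\sigma$ we have $f_n(u)(y(v))\to f_\infty(u)(y(v))$ as plots in $(u,v)$. Then $f_n\to f_\infty$.*

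*(c) If the indicators $1_{A_n}$ and $1_A$ are PAP, and $A_n\triangle A\subseteq W_n$ for a vanishing sequence, then $1_{A_n}\to1_A$.*

*Proof.* (a) Given $N$, the c-analytic sets $\{\nu(s)=n\}$ and $\{N(u)=k,\ \nu(s)\ge k\}$ cover $U\times[0,1]$, and $x_{\nu(s)}(u)$ is PAP on each.

Conversely, write $\{(u,s):x_{\nu(s)}(u)=x_\infty(u)\}$ as a countable union of tame sets $E_j$. For each $u$, some fiber $(E_j)_u$ contains uncountably many points of $C$. It therefore contains an open interval meeting $C$, and hence one of the closed intervals $I$ that remain after some stage $k$. On $I$, the function $\nu$ takes every value greater than $k$. The countably many tame sets $\{u:\{u\}\times I\subseteq E_j\}$ cover $U$. Put $N(u)=k+1$ for the first of them that contains $u$.

(b) Let $(u(v),s(v))$ be PAP in $v$ and let $y$ be a plot. Then $f_{\nu(s(v))}(u(v))(y(v))$ is obtained by substitution in a PAP function of $(u,v,s)$.

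(c) The function $x\mapsto\min\{n:x\notin W_n\}$ is PAP. Apply (a) and (b). ∎

This is weak information. A sequence of finitely supported functions cannot converge to the identity of $\mathbb R$, because its supports cover only countably many points. So the classical proof of density is unavailable, and we use the order of $\mathbb R$ instead.

## 3 The Structure of Total Functionals

### 3.1 Finite Tables

Let $\Phi:T_{\mathbb R\Rightarrow\mathbb R}\to\mathbb R^k$ be ωPAP, and write $\Phi(A)$ for $\Phi(1_A)$. We erase the real line from right to left, keeping a point only when erasing it would change the value of $\Phi$.

**Definition.** For finite $S\subset\mathbb R$ and $t\in[-\infty,\infty]$, let
$$H(S,t)=\Phi\big(S\cup(-\infty,t)\big).$$
Write $S+t=S\cup\{t\}$ for real $t$, and $S+(-\infty)=S$. A real $t$ is a *pivot* of $S$ if $H(S+t,t)\ne H(S,t)$. A *descent* is a sequence $(S_n,t_n)$ with $t_{n+1}<t_n$ and $S_{n+1}=S_n+t_{n+1}$.

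**Lemma 3 (Sweeping).**

*(a) Each $S$ has finitely many pivots. For $t>-\infty$, let $p(S,t)$ be the largest pivot strictly below $t$, or $-\infty$ if there is none. Then*
$$H(S,t)=H(S+s,s)\quad\text{whenever }p(S,t)\le s<t.\tag{1}$$

*(b) In an infinite descent, $t_{n+1}$ is a pivot of $S_n$ for only finitely many $n$.*

*(c) There is a finite $S\ni0$ with $\Phi(\mathbb R)=\Phi(S)$.*

*Proof.* (a) For $t'$ sufficiently close to $t\in[-\infty,\infty]$,
$$H(S,t')=H(S,t)\ \text{ if }t'<t,\qquad H(S,t')=H(S+t,t)\ \text{ if }t'>t.$$
Indeed, a monotone sequence of counterexamples $t_n\to t$ would contradict Lemma 2, with $W_n=[t_n,t)$ or $(t,t_n)$. So every point of the compact space $[-\infty,\infty]$ has a punctured neighborhood without pivots, and there are finitely many pivots. On $(p(S,t),t]$, the function $H(S,\cdot)$ is locally constant and hence constant. Its right-hand limit at $s$ gives (1).

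(b) Let $t_*=\inf t_n$ and $A=S_0\cup\{t_n:n\ge1\}\cup(-\infty,t_*]$, where the last set is empty if $t_*=-\infty$. The set $A$ is closed and c-analytic, so $1_A$ is PAP. Both $S_n\cup(-\infty,t_{n+1})$ and $S_{n+1}\cup(-\infty,t_{n+1})$ differ from $A$ only inside the vanishing intervals $(t_*,t_{n+1}]$. For large $n$, both therefore have value $\Phi(A)$.

(c) Start at $(\{0\},\infty)$ and take $t_{n+1}=p(S_n,t_n)$. By (b), this descent reaches $-\infty$. By (1), $H$ is constant along it. ∎

**Tables.** Let $X\subset\mathbb N$ be finite with $0\in X$. Let $X_\tau$ be the full set-theoretic type hierarchy over $X$, whose elements we call *tables*. Let $D_X$ be the set of injective tuples $a\in\mathbb R^X$ with $a_0=0$. For $a\in D_X$, define
$$i_a:X_\tau\to T_\tau,\qquad r_a:T_\tau\to X_\tau.$$
At type $\mathbb R$, put $i_a(j)=a_j$ and $r_a(a_j)=j$, and let $r_a$ send all other reals to $0$. At products act componentwise. At function types put $i_a\xi=i_a\circ\xi\circ r_a$ and $r_af=r_a\circ f\circ i_a$.

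By induction, both maps are ωPAP jointly in $a$ and their argument, where each finite set $X_\tau$ is identified with a subset of $\mathbb N$. A total functional $F$ on $T_\sigma$ thus gives countably many ordinary PAP functions
$$F_\xi:D_X\to\mathbb R,\qquad F_\xi(a)=F(i_a\xi)\qquad(\xi\in X_\sigma).$$

**Theorem 4 (Density).** *Let $\sigma$ be a total type, $F\in T_{\sigma\Rightarrow\mathbb R}$, and $y_1,\dots,y_k\in T_\sigma$. There are $X$ and $a\in D_X$ with $F(y_l)=F(i_ar_ay_l)$ for all $l$. Moreover, the functions $F_\xi$ determine $F$.*

*Proof.* For $g\in T_{\mathbb R\Rightarrow\mathbb R}$, define $\pi_g:T_\tau\to T_\tau$ as follows. On reals, $\pi_gx=x$ if $g(x)\neq0$, and $\pi_gx=0$ otherwise. It acts componentwise on products, and $\pi_gf=\pi_g\circ f\circ\pi_g$ on functions.

The map $(g,y)\mapsto\pi_gy$ is ωPAP. For $g=1_{\mathbb R}$, $\pi_g$ is the identity. For $g=1_S$ with $S$ finite, it is $i_ar_a$, where $a$ enumerates $S\cup\{0\}$. Apply Lemma 3(c) to $g\mapsto(F(\pi_gy_l))_l$.

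If $F(y)\ne F'(y)$, apply it instead to $g\mapsto(F(\pi_gy),F'(\pi_gy))$. This gives $F_\xi\neq F'_\xi$ for some $\xi$. ∎

### 3.2 Countable Support

Theorem 4 does not say where the points $a_j$ lie. We next show that the only ones that matter can be generated by countably many first-order operations.

**Definition.** For nonempty $K\subseteq\mathbb R$, let $\sim_K$ be the logical relation generated by $x\sim_Kx'\iff x=x'\in K$. Thus $f\sim_Kf'$ iff $y\sim_Ky'$ implies $f(y)\sim_Kf'(y')$. At every type this relation is symmetric and transitive.

A λ-term is related to itself whenever $K$ is closed under its first-order primitives. Arbitrary total functionals behave in the same way.

**Theorem 5 (Countable support).** *For every total type $\tau$ and every $F\in T_\tau$, there is a countable set $\mathcal C$ of total PAP functions $\mathbb R^n\to\mathbb R$, $n\ge0$, such that $F\sim_KF$ for every $K$ closed under $\mathcal C$.*

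*Proof.* It suffices to treat $\tau=\sigma\Rightarrow\mathbb R$. Write the graph of each $F_\xi$ as a countable union of tame pieces. Expand the ordered real field by predicates for all these pieces. The resulting structure $\mathcal R$ is o-minimal and has a countable language. Let $\mathcal C$ consist of its total functions definable without parameters.

Fix $K$ closed under $\mathcal C$. By definable choice,

$(*)$ every nonempty set definable in $\mathcal R$ over $K$ has a point with all coordinates in $K$.

Let $y\sim_Ky'$, and choose $a\in D_X$ for $y,y'$ by Theorem 4. Put
$$B=\{j:a_j\in K\},\qquad M=X\setminus B,\qquad b=a|_B.$$
Note that $0\in B$. Let $\lhd$ be the logical relation between the finite hierarchies over $X$ and over $B$ generated by $j\lhd j'\iff j=j'\in B$.

*Step 1: passing to tables.* At every type,
$$z\sim_Kz'\implies r_az\lhd r_bz',\qquad\qquad \xi\lhd\beta\implies i_a\xi\sim_Ki_b\beta.\tag{2}$$
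At $\mathbb R$, both follow from the definition of $B$. At a function type, each follows from the other at the domain and from itself at the codomain.

*Step 2: moving the extra points away.* Suppose $a^n\in D_X$ satisfy $a^n|_B=b$ and $a^n_j\in W_n$ for all $j\in M$, where $(W_n)$ is vanishing. We claim that at every type:

1. If $\xi\lhd\beta$, then $i_{a^n}\xi\to i_b\beta$.
2. For every plot $z$, there is a PAP function $N$ such that $r_{a^n}z(u)\lhd r_bz(u)$ for all $n\ge N(u)$.

At $\mathbb R$, the sequence in claim 1 is constant. For claim 2, take $N(u)=\min\{n:z(u)\notin W_n\}$. Products are immediate.

Consider a type $\rho\Rightarrow\mathbb R$. For claim 1, let $z$ be a plot in $T_\rho$, with $N$ given by claim 2 at $\rho$. For $n\ge N(u)$ we have $\xi(r_{a^n}z(u))=\beta(r_bz(u))\in B$. Hence $(i_{a^n}\xi)(z(u))=(i_b\beta)(z(u))$, and Lemma 2 gives convergence.

For claim 2, let $z$ be a plot in $T_{\rho\Rightarrow\mathbb R}$, and take a pair $\xi\lhd\beta$ of type $\rho$. Claim 1 at $\rho$ and Lemma 2(a) give $z(u)(i_{a^n}\xi)=z(u)(i_b\beta)$ beyond a PAP modulus. Beyond another PAP modulus, this real number lies outside $W_n$, and then $(r_{a^n}z(u))(\xi)\lhd(r_bz(u))(\beta)$. Take the maximum of these moduli over the finitely many pairs $\xi\lhd\beta$.

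*Step 3: if $\xi\lhd\beta$ at type $\sigma$, then $F_\xi(a)=F_\beta(b)\in K$.* The number $c=F_\beta(b)$ lies in $K$ by $(*)$. Suppose $F_\xi(a)\ne c$. Let $\Gamma$ be one of the chosen pieces of the graph of $F_\xi$ that contains $(a,F_\xi(a))$. The set
$$Z=\{a'\in D_X:\ a'|_B=b,\ \exists c'\ne c\ \ (a',c')\in\Gamma\}$$
is definable over $K$ and contains $a$.

Choose $a^1,a^2,\ldots\in Z\cap K^X$ successively, so that the $M$-coordinates of each avoid all coordinates of the earlier ones. This is possible by $(*)$. Each requirement is definable over $K$, and $a$ satisfies it because its $M$-coordinates lie outside $K$.

Pass to a subsequence in which every coordinate $a^n_j$, $j\in M$, is strictly monotone, with limit $\ell_j\in[-\infty,\infty]$. Let $W_n$ be the union over $j\in M$ of the intervals from $a^n_j$, included, to $\ell_j$, excluded. This sequence is vanishing. Step 2 gives $F_\xi(a^n)=c$ for large $n$, contradicting $a^n\in Z$.

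*Conclusion.* Since $y\sim_Ky'$ and $y'\sim_Ky'$, (2) gives $r_ay\lhd r_by'$ and $r_ay'\lhd r_by'$. By the choice of $a$ and Step 3, both $F(y)$ and $F(y')$ equal $F(i_br_by')$, which lies in $K$. ∎

Now let $\sigma=\mathbb R^k\times\prod_{j=1}^m(\mathbb R^{n_j}\Rightarrow\mathbb R)$, so that functionals on $T_\sigma$ have order at most two. A *straight-line term* is a finite expression built from the real arguments by applying the function arguments and total first-order PAP functions, including constants.

**Corollary 6 (Normal form).** *For every total functional $F$ on such a $T_\sigma$, there are straight-line terms $t_0,t_1,\dots$ and an ωPAP map $N:T_\sigma\to\mathbb N$ with*
$$F(y)=t_{N(y)}(y).$$
*Moreover, $F(y)=F(y')$ whenever $t_n(y)=t_n(y')$ for all $n$.*

*Proof.* Enumerate the straight-line terms over $\mathcal C$, and put $K=\{t_n(y):n\in\mathbb N\}$. This set is closed under $\mathcal C$. If all the terms agree on $y$ and $y'$, then $y\sim_Ky'$, so $F(y)=F(y')\in K$.

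Let $N(y)$ be the least $n$ with $F(y)=t_n(y)$. Along a plot, each level set of $N$ is defined by finitely many equations and inequations between PAP functions. So $N$ is ωPAP. ∎

### 3.3 Borel Decisions

Corollary 6 leaves open how complicated the choice of a term can be. We measure this on families of arguments that need not be plots.

**Definition.** Let $\Omega$ be a standard Borel space. A family $(y_\omega)_{\omega\in\Omega}$ in $T_\sigma$ is *Borel* if $(\omega,a)\mapsto r_ay_\omega$ is Borel on $\Omega\times D_X$ for every $X$.

For $\sigma=\mathbb R^n\Rightarrow\mathbb R$, this holds whenever $(\omega,x)\mapsto y_\omega(x)$ is Borel.

**Theorem 7 (Automatic measurability).** *Let $\sigma$ be a total type, $F\in T_{\sigma\Rightarrow\mathbb R}$, and $(y_\omega)$ a Borel family in $T_\sigma$. Then $\omega\mapsto F(y_\omega)$ is Borel.*

Theorem 4 says that some finite table gives the right value, but other tables may give wrong ones. We identify the right value by a countable certificate. Recall that a $\mathbf\Sigma^1_1$ set is a projection of a Borel set. We use two classical facts (Kechris, 1995, §§14, 18, 35):

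- A total function with $\mathbf\Sigma^1_1$ graph is Borel.
- A $\mathbf\Sigma^1_1$ subset of $\Omega\times\mathbb R$ with countable sections is covered by countably many graphs of Borel functions.

*Proof.* Put $\Phi_\omega(g)=F(\pi_gy_\omega)$, so that $F(y_\omega)=\Phi_\omega(\mathbb R)$. If $a$ enumerates the finite set $S\cup\{0\}$, then $\Phi_\omega(S)=F_{r_ay_\omega}(a)$. Thus $\Phi_\omega(S)$ is jointly Borel in $\omega$ and the elements of $S$.

*Locating the pivots.* Let
$$E_\omega=\{t:\Phi_\omega(S+t)\ne\Phi_\omega(S)\text{ for some finite }S\}.$$
The relation $t\in E_\omega$ is $\mathbf\Sigma^1_1$. Theorem 5 gives a countable $K\supseteq\{0,1\}$ with $\Phi_\omega\sim_K\Phi_\omega$. For $t\notin K$ we have $1_{S+t}\sim_K1_S$, so $E_\omega\subseteq K$ is countable.

Every pivot for $\Phi_\omega$ lies in $E_\omega$. Indeed, let $t$ be a pivot of $S$, put $A=S\cup(-\infty,t)$, and apply Lemma 3(c) to
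$$g\mapsto\Big(\Phi_\omega\big((A\cap\{g\ne0\})\cup\{t\}\big),\ \Phi_\omega\big(A\cap\{g\ne0\}\big)\Big).$$

Choose Borel functions $q_0,q_1,\dots$ with $E_\omega\subseteq Q_\omega:=\{q_i(\omega):i\in\mathbb N\}$. After adding the rationals and deleting repetitions, we may assume the $q_i(\omega)$ are distinct.

*Certificates.* A *position* is a pair $(S,t)$ with $S\subset Q_\omega$ finite and $t\in Q_\omega\cup\{\pm\infty\}$. A *certificate for $\omega$* assigns to each position a real $H'(S,t)$. When $t>-\infty$, it also assigns a point $p'(S,t)<t$ of $Q_\omega\cup\{-\infty\}$. We require:

1. $H'(S,-\infty)=\Phi_\omega(S)$.
2. $H'(S,t)=H'(S+s,s)$ for all $s\in Q_\omega\cup\{-\infty\}$ with $p'(S,t)\le s<t$.
3. From every position, the descent given by $t_{n+1}=p'(S_n,t_n)$ reaches $-\infty$ in finitely many steps.

Using the indices of the $q_i$, code a certificate as a point of $\mathbb R^{\mathbb N}\times\mathbb N^{\mathbb N}$. All quantifiers in these conditions are countable. So being a certificate for $\omega$ is a Borel condition on $\omega$ and the code.

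By Lemma 3, the true functions $H,p$ of $\Phi_\omega$ form a certificate. We claim that every certificate has $H'(\emptyset,\infty)=\Phi_\omega(\mathbb R)$. Descend from $(\emptyset,\infty)$ using
$$t_{n+1}=\max\{p(S_n,t_n),\ p'(S_n,t_n)\}.$$
Both $H$ and $H'$ are constant along this descent. If it were infinite, Lemma 3(b) would force it eventually to follow $p'$ alone, contradicting condition 3. So it ends at some $(S,-\infty)$, where $H$ and $H'$ agree.

Therefore $F(y_\omega)=c$ iff some certificate for $\omega$ has $H'(\emptyset,\infty)=c$. The graph is $\mathbf\Sigma^1_1$, so the function is Borel. ∎

**A Cantor family of entire functions.** Let $G_n=\{k2^{-n}:0\le k\le2^n\}$, and define
$$P_n(x)=\prod_{q\in G_n}(x-q),\qquad\varepsilon_n=\frac{2^{-n}}{\max_{z\in\mathbb C,\,|z|\le n+1}|P_n(z)|},\qquad g_\alpha=\sum_{n\ge0}\alpha_n\varepsilon_nP_n$$
for $\alpha\in2^{\mathbb N}$. Each $g_\alpha$ is entire, and $(\alpha,x)\mapsto g_\alpha(x)$ is continuous. The restriction $g_\alpha|_{G_n}$ depends only on $\alpha_0,\dots,\alpha_{n-1}$. If $\alpha$ and $\beta$ first differ at $n$, then $g_\alpha$ and $g_\beta$ differ on $G_{n+1}\setminus G_n$.

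Say that $F$ *decides* $B\subseteq2^{\mathbb N}$ if $F(g_\alpha)=1_B(\alpha)$ for every $\alpha$.

**Theorem 8.**

*(a) If a higher-order recursive program with first-order PAP primitives decides $B$, then $B$ is both $F_\sigma$ and $G_\delta$.*

*(b) Some total functional decides $B$ iff $B$ is Borel. It can then be chosen to be the restriction of a partial functional on $\mathcal P$.*

*(c) For every function $b:2^{\mathbb N}\to\mathbb R$, some partial functional satisfies $F(g_\alpha)=b(\alpha)$ for all $\alpha$.*

The "only if" in (b) is Theorem 7, and the rest is proved in Appendix A.2. The idea for (b) is that a tame family of analytic functions can imitate only finitely many $g_\alpha$ on a fine grid. A suitable infinite disjunction of tests therefore becomes finite on each tame piece of a plot.

By the last sentence of (b), primitives of every Borel complexity can be added to the language of Lew et al. at type $(\mathbb R\to\mathbb R)\to\mathbb R$, each halting on all total arguments. By (c), there are at least $2^{\mathfrak c}$ partial functionals. Theorem 4 shows that there are only $\mathfrak c$ total functionals of each type.

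## 4 Applications to Differentiable and Probabilistic Programming

**Full abstraction without recursion.** Consider the simply typed λ-calculus with products, real constants, equality tests and conditionals, extended by any total ωPAP primitives. Every $i_a\xi$ is definable in it, by induction on types. By Theorem 4, closed terms with different denotations give different results on definable arguments. So the total ωPAP model is fully abstract for each such language.

**Expectations of entire functions.** Lew et al. close by noting that expectation is not ωPAP. For total functionals, even the best-behaved integrands already cause the failure.

**Proposition 9.** *Let $\mu$ be a probability measure on $\mathbb R$ whose support is compact and infinite. No total functional on $T_{\mathbb R\Rightarrow\mathbb R}$ agrees with $g\mapsto\int g\,d\mu$ on all real entire functions.*

*Proof.* Given $F$, Theorem 5 provides a countable subfield $K=\{k_0,k_1,\dots\}$ with $F\sim_KF$. Put $R_n(x)=\prod_{i<n}(x-k_i)^2$, so that $\int R_n\,d\mu>0$. Choose positive rationals $\delta_n$ such that $\sum\delta_n|R_n|$ converges locally uniformly on $\mathbb C$ and
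$$\delta_{n+1}\int R_{n+1}\,d\mu<\tfrac13\,\delta_n\int R_n\,d\mu.$$
The entire functions $h_\alpha=\sum\alpha_n\delta_nR_n$, $\alpha\in2^{\mathbb N}$, have pairwise distinct integrals. But each maps $K$ into $K$, so all the values $F(h_\alpha)$ lie in the countable set $K$. ∎

**Derivative rules for total primitives.** Let $\mathcal D\tau$ be obtained from $\tau$ by replacing $\mathbb R$ with $\mathbb R\times\mathbb R$. For c-analytic $A\subseteq\mathbb R$, Huot et al. (2023, Definition III.3) define a logical relation $V_\tau(A)$ between plots on $A$ of types $\tau$ and $\mathcal D\tau$. We read it in the total types. At $\mathbb R$ it relates $f$ to $\langle f,f'\rangle$, where $f'$ is an intensional derivative, that is, the piecewise derivative of some PAP representation of $f$. It extends componentwise to products and by pointwise application to function types.

A *derivative rule* for $F\in T_\tau$ is an $F_{\mathcal D}\in T_{\mathcal D\tau}$ such that the two constant plots are related for every $A$. First-order PAP functions have such rules (Lee et al., 2020; Huot et al., 2023).

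**Proposition 10.** *Every total functional of order at most two has a derivative rule. Some total functional of type $((\mathbb R\Rightarrow\mathbb R)\Rightarrow\mathbb R)\Rightarrow\mathbb R$ has none.*

*Proof.* Write $F(y)=t_{N(y)}(y)$ as in Corollary 6. Define $e:T_{\mathcal D\sigma}\to T_\sigma$ by $e(x,v)=x$ on real arguments and $e(g')=\lambda x.\,\mathrm{fst}\,g'(x,0)$ on function arguments. Testing on constant plots shows that $(y,y')\in V_\sigma(A)$ implies $e\circ y'=y$.

Let $\mathcal Dt_n$ be the usual AD translation of $t_n$, and put
$$F_{\mathcal D}(y')=(\mathcal Dt_{N(e(y'))})(y').$$
This is ωPAP by countable case distinction. For related plots $y,y'$, induction on terms gives $(t_n\circ y,\mathcal Dt_n\circ y')\in V_{\mathbb R}(A)$. Restrict the corresponding PAP representations to the c-analytic sets $\{N\circ y=n\}$ and combine them. This gives $(F\circ y,F_{\mathcal D}\circ y')\in V_{\mathbb R}(A)$.

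The third-order example is an exact bisection operator, constructed in Appendix A.3. ∎

In particular, the functionals of Theorem 8(b) have derivative rules on total arguments, even when no program computes them.

**Future work.** Our results at orders three and above concern total function spaces. We have not shown that these coincide with the extensional collapse of the hereditarily total elements of the partial types. It would also be useful to have a normal form at those orders, and an explicit way to generate all the selectors $N$ that occur in Corollary 6.

## A Appendix

### A.1 Proof of Lemma 1

An analytic set is the union of its intersections with the closed rational boxes inside its ambient open set, and these intersections are tame. Using boxes that also lie in the domain of an analytic function shows that the graph of that function over an analytic set is a countable union of tame sets. So c-analytic sets and graphs of PAP functions are countable unions of tame sets.

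For the converse, a coordinate projection maps each analytic cell isomorphically onto an open cell. Hence an analytic function on a cell extends analytically to an open neighborhood. By induction on the construction of cells, every analytic cell is then an analytic set. So tame sets are c-analytic.

Finally, suppose the graph of $f$ is a countable union of tame sets. Make their projections disjoint, and split each projection into analytic cells on which $f$ is analytic. This is a PAP representation of $f$. ∎

### A.2 Proof of Theorem 8

**Part (a).** Regard $g_\alpha$ as an extra primitive. By adequacy (Huot et al., 2023, Theorem II.2), the program applied to $g_\alpha$ denotes $1$ iff it has a finite run returning $1$. There are countably many finite sequences of branch outcomes. Each determines at most one straight-line calculation with sign conditions.

The graphs of the primitives, the graph of $(\alpha,x)\mapsto g_\alpha(x)$ and the sign conditions are σ-compact. So the pairs consisting of $\alpha$ and a list of intermediate values that follow a given run and return $1$ form a σ-compact set. Projecting and taking the union over runs shows that $B$ is $F_\sigma$. The same argument with output $0$ applies to its complement.

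**Tests.** Call $O\subseteq\mathcal P$ *open* if it is upward closed and has c-analytic preimage under every plot. Open sets are closed under finite intersections and countable unions.

If the union $f_\infty$ of a chain $f_1\subseteq f_2\subseteq\cdots$ lies in an open set $O$, then so does some $f_n$. Indeed, $s\mapsto f_{\nu(s)}$ is a plot, with graph $\bigcup_n\{\nu\ge n\}\times\operatorname{graph}f_n$. If no $f_n$ were in $O$, the preimage of $O$ would be the Cantor set, which is not c-analytic.

A *test* is a pair of disjoint open sets, on which it is respectively *true* and *false*. By the preceding paragraph, a test defines a partial functional with values in $\{0,1\}$. A finite conjunction of tests is a test, taken to be true when all conjuncts are true and false when some conjunct is false.

A *dyadic interval* is an interval $[k2^{-n},(k+1)2^{-n}]\subseteq[0,1]$. Say that $f\in\mathcal P$ *fits on $J$ at level $n$* if some $g_\alpha$ agrees with $f$ on $J\cap G_n\cap\operatorname{dom}f$. Let $m^J_n$ be false when $f$ does not fit, and true when $f$ fits and is defined on all of $J\cap G_n$. This is a test, since there are only finitely many restrictions $g_\alpha|_{G_n}$.

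**Patches.** Fix a plot $(f_u)$ in $\mathcal P$. Cover the domain of $(u,x)\mapsto f_u(x)$ by countably many tame sets $E$, on each of which this function is tame and extends analytically to a neighborhood. For dyadic $I$, define the tame *patch*
$$U_{E,I}=\{u:\{u\}\times I\subseteq E\}.$$
There are countably many patches. If $f_u$ is defined on a nondegenerate interval $J\subseteq[0,1]$, then some $E_u\cap J$ is uncountable, so $u$ lies in a patch with $I\subseteq J$.

**Lemma 11.** *For each patch $U_{E,I}$, there are $N\in\mathbb N$ and a finite set $\Gamma\subset2^{\mathbb N}$ with the following property. If $u\in U_{E,I}$ and $f_u$ fits on $I$ at level $N$, then $f_u=g_\alpha$ on $I$ for some $\alpha\in\Gamma$.*

*Proof.* For $u$ in the patch, $f_u|_I$ extends analytically to a neighborhood of the compact interval $I$. So two such restrictions either coincide or agree at finitely many points. By tameness, that finite number is bounded by some $d$.

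Choose $n_0$ with $|I\cap G_{n_0}|>d$. Then $f_u|_I$ is determined by its values on $I\cap G_{n_0}$, so only finitely many distinct functions $f_u|_I$ fit at level $n_0$. Choose $N\ge n_0$ so large that those among them that fit at level $N$ fit at every level. By compactness of $2^{\mathbb N}$, each such function agrees with a single $g_\alpha$ at all dyadic points of $I$. By continuity, it agrees with $g_\alpha$ on $I$. ∎

**Part (b).** Call $B$ *good* if, for every dyadic $J$, there is a test $\theta^J_B$ such that:

- $\theta^J_B(f)$ is defined whenever $J\subseteq\operatorname{dom}f$;
- $\theta^J_B(f)=1_B(\alpha)$ whenever $f=g_\alpha$ on $J$.

Taking $J=[0,1]$, it suffices to show that every Borel set is good. Good sets are closed under complements. By Dynkin's π–λ theorem, it remains to treat clopen sets and countable disjoint unions.

Let $B$ be clopen. For $\alpha\in B$ and $\beta\notin B$, the entire functions $g_\alpha$ and $g_\beta$ differ at some dyadic point of $J$. By compactness of $B\times(2^{\mathbb N}\setminus B)$, finitely many dyadic points suffice for all these pairs. Evaluate $f$ at those points, and test whether the result is one of the finitely many vectors that arise from $B$.

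Now let $B$ be the disjoint union of good sets $B_n$. Cut $J$ into $2^n$ equal dyadic intervals, forming a set $\mathcal J_n$, and put
$$\theta_n=m^J_n\wedge\bigwedge_{J'\in\mathcal J_n}\theta^{J'}_{B_n}.$$
Declare $\theta^J_B(f)$ true if some $\theta_n(f)$ is true. Declare it false if every $\theta_n(f)$ is false and $f$ is defined on some nondegenerate subinterval of $J$.

These two sets are disjoint and upward closed, and the first is open. If $J\subseteq\operatorname{dom}f$, every $\theta_n(f)$ is defined, so $\theta^J_B(f)$ is defined. If $f=g_\alpha$ on $J$, then $\theta_n(f)=1_{B_n}(\alpha)$, so the value is correct.

It remains to show that the false set has c-analytic preimage under a plot $(f_u)$. That preimage is the union, over patches with $I\subseteq J$, of
$$U_{E,I}\cap\bigcap_n\{u:\theta_n(f_u)\text{ is false}\}.\tag{3}$$
Fix a patch, with $N$ and $\Gamma$ from Lemma 11. For all sufficiently large $n$, we have $n\ge N$, some $J'\in\mathcal J_n$ lies inside $I$, and $B_n\cap\Gamma=\emptyset$. The last condition holds because $\Gamma$ is finite and the $B_n$ are disjoint.

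Take such an $n$ and any $u$ in the patch. If $f_u$ does not fit on $I$ at level $N$, then $m^J_n(f_u)$ is false. Otherwise $f_u=g_\alpha$ on $I$ for some $\alpha\in\Gamma$, and $\theta^{J'}_{B_n}(f_u)$ is false. In both cases $\theta_n(f_u)$ is false. So (3) reduces to a finite intersection of c-analytic sets, and $B$ is good.

**Part (c).** Let $O_\alpha$ consist of the $f\in\mathcal P$ that agree with $g_\alpha$ on a subset of $[0,1]$ of measure greater than $1/2$. These sets are upward closed. They are pairwise disjoint, because distinct $g_\alpha$ agree at only finitely many points of $[0,1]$.

Given a plot, write $\{(u,x):x\in[0,1],\ f_u(x)=g_\alpha(x)\}$ as an increasing union of tame sets $Z_k$. Then $f_u\in O_\alpha$ iff $\{u\}\times L\subseteq Z_k$ for some $k$ and some finite union $L$ of dyadic intervals with measure greater than $1/2$. This is a countable union of tame conditions, so $O_\alpha$ is open.

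Each plot meets only countably many of the sets $O_\alpha$. Indeed, if $f_u\in O_\alpha$, then $f_u=g_\alpha$ on an interval. So $u$ lies in a patch whose interval is contained in that one, and $\alpha$ belongs to the finite set $\Gamma$ of that patch.

Define $F=b(\alpha)$ on $O_\alpha$, and $F=\bot$ elsewhere. Since the $O_\alpha$ are disjoint and open, $F$ is monotone and preserves suprema of ω-chains. Along any plot, its graph is a countable union of c-analytic sets. Thus $F$ is a partial functional, and $F(g_\alpha)=b(\alpha)$. ∎

### A.3 Exact bisection has no derivative rule

Like the modulus functional of Longley (1999), the following operator recovers a point at which its argument evaluates a function.

Write $[\cdot]$ for the $0/1$ value of a condition. For $G\in T_{(\mathbb R\Rightarrow\mathbb R)\Rightarrow\mathbb R}$, put $h_G(t)=[G(1_{(-\infty,t)})>0]$. For $t\in[0,1)$, let $a_n(t)=2^{-n}\lfloor2^nt\rfloor$ and $b_n(t)=a_n(t)+2^{-n}$.

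If $h_G(0)=0$ and $h_G(1)=1$, define $\operatorname{bis}(G)$ to be the unique $t\in[0,1)$ such that
$$h_G(a_n(t))=0\quad\text{and}\quad h_G(b_n(t))=1\qquad\text{for all }n.\tag{4}$$
Otherwise put $\operatorname{bis}(G)=0$.

**It is well defined.** Bisection gives a unique nested sequence of half-open dyadic intervals with these endpoint values. Their intersection could be empty only if the right endpoints were eventually equal to some $b$ and the left endpoints increased to $b$. By Lemma 2(c), $h_G$ would then eventually agree at the two endpoints, a contradiction.

**It is ωPAP.** As plots in $t$,
$$1_{(-\infty,a_n(t))}\to1_{(-\infty,t)},\qquad1_{(-\infty,b_n(t))}\to1_{(-\infty,t]}.$$
This follows from Lemma 2, since the values at $x\neq t$ are correct once $2^{-n}<|x-t|$, and the values at $x=t$ are always correct.

Hence, for a plot $(G_u)$, both sequences in (4) are constant beyond a PAP modulus $N(u,t)$. Condition (4) need only be checked for $n\le N(u,t)$, so it defines a c-analytic set. The graph of $u\mapsto\operatorname{bis}(G_u)$ is therefore c-analytic, and Lemma 1 applies.

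**It has no derivative rule.** For $x\in(0,1)$, put
$$G_x=\lambda f.\,[f(x)>0],\qquad G'_x=\lambda f'.\,\big([\mathrm{fst}\,f'(x,0)>0],\ 0\big).$$
Then $h_{G_x}(t)=[x<t]$, so $\operatorname{bis}(G_x)=x$.

Let $A=(0,1/2)$ and $c\in\{1,2\}$. The plots $u\mapsto G_{cu}$ and $u\mapsto G'_{cu}$ are related by $V(A)$. Indeed, related plots $f,f'$ satisfy $\mathrm{fst}\,f'_u(x,0)=f_u(x)$ for all $u$ and $x$, and zero is an intensional derivative of every $\{0,1\}$-valued PAP function.

Suppose a rule $\operatorname{bis}_{\mathcal D}$ existed, and let $w(x)$ be the second component of $\operatorname{bis}_{\mathcal D}(G'_x)$. Then $u\mapsto w(cu)$ would be an intensional derivative of $u\mapsto cu$. Intensional derivatives agree with ordinary derivatives almost everywhere (Lee et al., 2020). Taking $c=1$ and $c=2$ gives both $w=1$ and $w=2$ almost everywhere on $(0,1/2)$, a contradiction. ∎
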